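# One reflection suffices: a short proof of the majority-minority pairing theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bachoc, Bolte, Boustany and Loubes showed that, under strong imbalance, the critical points of a loss and those of its majority part come in close pairs of equal index. Their proof relies on the Newton–Kantorovich theorem. We give a short, self-contained proof of the full statement, with the same constants. After a single orthogonal reflection, all the Hessians involved satisfy one coercivity inequality. This inequality yields (i) equality of the indexes, (ii) uniqueness and (iii) existence, in both directions at once. No fixed-point theorem, degree or eigenvalue perturbation bound is needed. A separate short argument reduces the distance bound from $4\tau/\delta$ to the optimal $\tau/\delta$.

## 1 Introduction

When one group supplies most of a training set, the loss splits as $L=L_1+L_0$, with a dominant majority term $L_1$ and a small minority term $L_0$. A model trained on $L$ may then be hard to distinguish from one that has never seen the minority.

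Bachoc, Bolte, Boustany and Loubes [3] make this precise in their main result, Theorem 1. Each critical point of $L$ has exactly one nearby critical point of $L_1$, and conversely, and the two have the same index. Our subject is the proof of this theorem.

Near a local minimizer the result is easy, since strong convexity gives everything. Saddle points are the reason for heavier tools. We treat them like minimizers by changing signs along the negative eigenspace of one Hessian.

**Contributions.** There are three:

— We prove [3, Theorem 1] in full from a single inequality (Section 2.2 and Appendix B.1). Besides the diagonalization of symmetric matrices, we use the one-variable mean value theorem and the minimization of a function on a closed ball.

— The same inequality gives [3, Corollary 1], with strong convexity constant $\delta/2$ in place of $\delta/8$. One of the two Lipschitz assumptions of [3] turns out to be unnecessary.

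— We obtain the optimal radius $\tau/\delta$ in both Theorem 1 and Theorem 2 of [3] (Sections 2.3 and 3). The proof of the main theorem does not depend on this part.

**Related literature.** The proof in [3] derives a perturbation result for equations from the Newton–Kantorovich theorem [5]. It applies that result twice, with different constants, and compares indexes each time through Weyl's eigenvalue inequality. For empirical risks, Mei, Bai and Montanari [11] had obtained a similar correspondence by degree theory. Other versions rest on a quantitative inverse function theorem [9], on a fixed-point iteration [7, Appendix A], or on the homotopy proof of the Morse lemma [10]. The simplest earlier approach we know is the textbook contraction argument, to which we compare ours in Section 2.2.

Our ingredients are classical. Rockafellar [12] changes a sign to turn the gradient of a saddle function into a monotone map. This device also appears in Amann's saddle point reduction [1] and, for linear problems, under the name T-coercivity [4]. The closest statement is the global theorem of Lazer, Landesman and Meyers [8], which gives a unique critical point when the Hessian is uniformly positive on one subspace and uniformly negative on a complement. Finding a zero by minimizing a squared norm is taken from Spivak's proof of the inverse function theorem [13, Theorem 2-11]. Our dimension count is the usual one behind Sylvester's law of inertia. Lemma 1 is a special case of the error bounds derived from Ekeland's principle [6, 2]. What we add is the arrangement in which one inequality proves the whole theorem. None of these results is invoked in the proofs.

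**Notations.** They are collected in Appendix A.

## 2 Pairing critical points in majority-minority problems

We list the assumptions in Section 2.1, state the theorem in Section 2.2 and sharpen its bound in Section 2.3. All proofs are in Appendix B.

### 2.1 The setting: a strongly Morse majority and a small minority

Let $L_1,L_0:\mathbb R^d\to\mathbb R$ be of class $C^2$, let $L=L_1+L_0$, and let $K\subset\mathbb R^d$ be closed. The assumptions of [3] involve four positive numbers $\delta,c,M,\tau$.

- *Nondegeneracy.* For $\theta\in K$,
$$\|\nabla L_1(\theta)\|\le c\ \Longrightarrow\ \sigma_{\min}(\nabla^2L_1(\theta))\ge\delta. \tag{1}$$

- *Regularity.* For $\theta,\theta'\in K$ and $j\in\{0,1\}$,
$$\|\nabla^2L_j(\theta)-\nabla^2L_j(\theta')\|\le M\|\theta-\theta'\|. \tag{2}$$

- *Small minority.* For $\theta\in K$,
$$\|\nabla L_0(\theta)\|\le\tau,\qquad \|\nabla^2L_0(\theta)\|\le\tau, \tag{3}$$
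where
$$\tau<\min\Big\{\frac c2,\ \frac\delta8,\ \frac{\delta^2}{32M}\Big\}. \tag{4}$$

- *Margin.* For $\theta\in(\operatorname{crit}L_1\cup\operatorname{crit}L)\cap K$,
$$\operatorname{dist}(\theta,\operatorname{bdry}K)\ge\frac{6\tau}{\delta}. \tag{5}$$

### 2.2 The pairing theorem

**Theorem 1 (Pairing of critical points; [3, Theorem 1]).** *Assume (1)–(5). Every $\widehat\theta_1\in\operatorname{crit}L_1\cap K$ has exactly one partner $\widehat\theta\in\operatorname{crit}L\cap K$ with*
$$\|\widehat\theta-\widehat\theta_1\|\le\frac{4\tau}{\delta},$$
*and every $\widehat\theta\in\operatorname{crit}L\cap K$ has exactly one such partner $\widehat\theta_1\in\operatorname{crit}L_1\cap K$. For each pair, $\nabla^2L(\widehat\theta)$ and $\nabla^2L_1(\widehat\theta_1)$ have the same index.*

**Corollary 1 (Critical sets and local minimizers).** *Assume (1)–(5). If $\operatorname{crit}L_1\cap K$ is non-empty, so is $\operatorname{crit}L\cap K$, and their Hausdorff distance is at most $4\tau/\delta$. The same holds for the sets of local minimizers lying in $K$. If $\widehat\theta_1\in K$ is a local minimizer of $L_1$ with partner $\widehat\theta$, then $L$ is $\delta/2$-strongly convex on the ball $B(\widehat\theta,6\tau/\delta)$, which contains $\widehat\theta_1$.*

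**Comments on Theorem 1 and its proof.** Let $a\in K$ be critical for either loss, let $G$ be either loss, and put $H=\nabla^2L_1(a)$. The proof rests on the inequality
$$\langle Jv,\nabla^2G(x)v\rangle\ge\tfrac\delta2\|v\|^2 \qquad\text{for } x\in B(a,6\tau/\delta),$$
where $J$ is the reflection that reverses the negative eigenspace of $H$.

The textbook alternative shows that $x\mapsto x-H^{-1}\nabla G(x)$ is a contraction and maps a ball into itself. It then applies Banach's theorem, and needs a separate spectral argument for the index. It is already shorter than the proof in [3]. Our proof also removes the auxiliary map, the iteration behind Banach's theorem and the comparison of eigenvalues.

| | Existence | Uniqueness | Index |
|---|---|---|---|
| Proof in [3] | Newton–Kantorovich, twice | Newton–Kantorovich, twice | Weyl's inequality, twice |
| Contraction proof | invariant ball and Banach's theorem | vector mean value inequality | Weyl's inequality |
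| This paper | minimize $\Vert\nabla G\Vert^2$ | scalar mean value theorem | count dimensions |

The proof never uses (2) for $j=0$. It uses (4) only through $\tau\le c$ and $\tau+6M\tau/\delta\le\delta/2$. It also gives uniqueness in the larger ball of radius $6\tau/\delta$.

### 2.3 A machine learning view: the optimal stereotype gap

In the terminology of [3], $\widehat\theta$ is a *representative* predictor and $\widehat\theta_1$ a *stereotypical* one. The Hausdorff distance between the two critical sets is the *stereotype gap*. Its worst-case value can be determined exactly.

**Proposition 1 (Optimal gap).** *Under (1)–(5), every pair in Theorem 1 satisfies*
$$\|\widehat\theta-\widehat\theta_1\|\le\frac{\|\nabla L_0(\widehat\theta)\|}{\delta}\le\frac\tau\delta .$$

**Example 1 (The bound is attained).** Take any $\delta,c,M,\tau$ satisfying (4) and a unit vector $e$. Set
$$L_1(\theta)=\tfrac\delta2\|\theta\|^2,\qquad L_0(\theta)=-\tau\langle e,\theta\rangle,\qquad K=B(0,7\tau/\delta).$$
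The only critical points are $\widehat\theta_1=0$ and $\widehat\theta=(\tau/\delta)e$. Assumptions (1)–(5) hold and the gap equals $\tau/\delta$.

## 3 The majority-adverse zone

Following [3], define
$$Z_{\text{maj-adv}}=\{\theta\in\mathbb R^d:\langle\nabla L(\theta),\nabla L_1(\theta)\rangle\le0\}.$$
Outside this set, the gradient flow of $L$ strictly decreases the majority loss. The other use of Newton–Kantorovich in the main results of [3] is their Theorem 2, which confines this set to balls of radius $2\tau/\delta$. The argument behind Proposition 1 halves that radius.

**Theorem 2 (Localization of the majority-adverse zone).** *Assume (1)–(5). If $\theta\in Z_{\text{maj-adv}}\cap K$ and $\operatorname{dist}(\theta,\operatorname{bdry}K)\ge2\tau/\delta$, then $\theta\in B(\widehat\theta_1,\tau/\delta)$ for some $\widehat\theta_1\in\operatorname{crit}L_1\cap K$.*

The point $\widehat\theta$ of Example 1 shows that this radius is optimal too.

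## 4 Conclusion

Two points summarize the paper.

— After one reflection, a saddle point can be handled like a strongly convex minimum. One coercivity inequality then accounts for existence, uniqueness and index.

— Under the assumptions of [3], the stereotype gap is at most $\tau/\delta$, and this value is attained.

## A Notations

Vectors carry the Euclidean norm and matrices the operator norm. The smallest singular value of a matrix is $\sigma_{\min}$. The *index* of a symmetric matrix is its number of strictly negative eigenvalues, counted with multiplicity. We write $\operatorname{crit}G$ for the zero set of $\nabla G$ and $B(a,r)$ for the closed ball. The boundary of $K$ is $\operatorname{bdry}K$, and the distance to the empty set is $+\infty$.

If $a\in K$ and $\operatorname{dist}(a,\operatorname{bdry}K)\ge r$, then $B(a,r)\subset K$. Indeed, since $K$ is closed, a segment from $a$ to a point $y\notin K$ meets $\operatorname{bdry}K$ strictly before $y$, so that $\|y-a\|>r$.

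## B Proofs and extra results

### B.1 Proofs of Section 2.2

**Proof of Theorem 1.** Let $a\in K$ be critical for one of $L,L_1$, and let $G$ denote either loss. By (3), both $\nabla L(a)$ and $\nabla L_1(a)$ have norm at most $\tau\le c$. By (5), the ball $B=B(a,6\tau/\delta)$ lies in $K$.

By (1), $H=\nabla^2L_1(a)$ has no eigenvalue in $(-\delta,\delta)$. Split $\mathbb R^d=E_+\oplus E_-$ according to the signs of its eigenvalues, and let $J=\pm I$ on $E_\pm$. Then $J$ is an isometry and $\langle Jv,Hv\rangle\ge\delta\|v\|^2$. For $x\in B$, (2)–(4) give
$$\|\nabla^2G(x)-H\|\le M\,\frac{6\tau}{\delta}+\tau\le\frac{3\delta}{16}+\frac\delta8\le\frac\delta2 .$$
Hence
$$\langle Jv,\nabla^2G(x)v\rangle\ \ge\ \frac\delta2\|v\|^2\qquad\text{for all }x\in B,\ v\in\mathbb R^d. \tag{$\star$}$$

*Index.* By $(\star)$, the form $\nabla^2G(x)$ is positive definite on $E_+$ and negative definite on $E_-$. The span $N$ of its eigenvectors with negative eigenvalues therefore satisfies $N\cap E_+=N^\perp\cap E_-=\{0\}$. Thus $\dim N=\dim E_-$, for every $x\in B$ and for both choices of $G$.

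*Uniqueness.* For $x,y\in B$, apply the mean value theorem to $t\mapsto\langle J(y-x),\nabla G(x+t(y-x))\rangle$ on $[0,1]$. With $(\star)$ and Cauchy–Schwarz, this gives
$$\|\nabla G(y)-\nabla G(x)\|\ge\frac\delta2\|y-x\|. \tag{6}$$
So $G$ has at most one critical point in $B$.

*Existence.* Let $b$ minimize $\|\nabla G\|^2$ on $B$. Then $\|\nabla G(b)\|\le\|\nabla G(a)\|\le\tau$, and (6) gives $\|b-a\|\le4\tau/\delta$. Hence $b$ is interior to $B$, and the first-order condition reads $\nabla^2G(b)\nabla G(b)=0$. Taking $v=\nabla G(b)$ in $(\star)$ shows that $\nabla G(b)=0$.

Choosing $G=L$ when $a\in\operatorname{crit}L_1$, and $G=L_1$ when $a\in\operatorname{crit}L$, gives both halves of the theorem. $\square$

**Proof of Corollary 1.** The claim on critical sets follows directly from Theorem 1. By $(\star)$ at $x=a$, all critical points of $L$ and $L_1$ in $K$ are nondegenerate. Such a point is a local minimizer exactly when its index is zero, so the pairing preserves local minimizers. Finally, take $a=\widehat\theta$ and $G=L$ in the proof above. The index is zero, so $E_-=\{0\}$ and $J=I$. Then $(\star)$ says that $L$ is $\delta/2$-strongly convex on $B$. $\square$

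### B.2 Proofs and extra results of Sections 2.3 and 3

**Lemma 1 (Error bound).** *Assume (1) and $\tau\le c$. Let $a\in K$ satisfy $\|\nabla L_1(a)\|\le\tau$ and $\operatorname{dist}(a,\operatorname{bdry}K)\ge2\tau/\delta$. Then some point of $\operatorname{crit}L_1\cap K$ lies within distance $\|\nabla L_1(a)\|/\delta$ of $a$.*

**Proof of Lemma 1.** Fix $m\in(\delta/2,\delta)$ and let $b$ minimize
$$\varphi(x)=\|\nabla L_1(x)\|+m\|x-a\|$$
on $B(a,2\tau/\delta)\subset K$. From $\varphi(b)\le\varphi(a)$ we get
$$\|\nabla L_1(b)\|\le c,\qquad \|b-a\|\le\frac{\|\nabla L_1(a)\|}{m}<\frac{2\tau}{\delta}.$$
In particular, $b$ is interior to the ball.

Suppose that $v=\nabla L_1(b)\ne0$. Then $\|\nabla L_1\|$ is differentiable at $b$, with gradient $w=\nabla^2L_1(b)v/\|v\|$, and $\|w\|\ge\delta$ by (1). For small $t>0$,
$$\varphi\big(b-tw/\|w\|\big)\le\varphi(b)-t(\delta-m)+o(t)<\varphi(b),$$
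a contradiction.

Thus $b\in\operatorname{crit}L_1\cap K$, and $\operatorname{dist}(a,\operatorname{crit}L_1\cap K)\le\|\nabla L_1(a)\|/m$. Let $m\to\delta$. The distance is attained because the set is closed. $\square$

**Proof of Proposition 1.** We have $\nabla L_1(\widehat\theta)=-\nabla L_0(\widehat\theta)$, so by (3) and (5), Lemma 1 applies at $a=\widehat\theta$. It provides a point of $\operatorname{crit}L_1\cap K$ within $\|\nabla L_0(\widehat\theta)\|/\delta\le\tau/\delta$ of $\widehat\theta$. By the uniqueness in Theorem 1, this point is $\widehat\theta_1$. $\square$

**Proof of Theorem 2.** For $\theta\in Z_{\text{maj-adv}}\cap K$,
$$\|\nabla L_1(\theta)\|^2\le-\langle\nabla L_0(\theta),\nabla L_1(\theta)\rangle\le\tau\|\nabla L_1(\theta)\|.$$
Hence $\|\nabla L_1(\theta)\|\le\tau$, and Lemma 1 applies at $a=\theta$. $\square$
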